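\documentclass[letterpaper, 10pt, conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{assum}{Assumption}
\newtheorem{lem}{Lemma}

\newcommand{\Z}{\mathcal{Z}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{A Pigeonhole Proof of Consistency for Active Learning of Dynamics with Side Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the consistency theorem of Miller, Thorpe, and Topcu for active learning of dynamics with prior domain knowledge. One application of the pigeonhole principle shows that the maximum predictive variance after $\tau$ episodes is $O(\tau^{-3})$. This rate is sharp and improves on the original $O(\tau^{-1})$. It also reduces almost sure convergence of the predictive mean to the strong law of large numbers. The proof needs no variance recurrence, differential equation, information gain, or confidence bound.
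\end{abstract}

\section{Introduction}

An active learning algorithm chooses its own data, so its consistency cannot be read off from results for independent samples. Miller, Thorpe, and Topcu \cite{miller} address this question for an episodic method that learns dynamics with a Gaussian process (GP), starting from an imperfect prior model. Their main theorem concerns a finite state-action space. It states that if each episode visits a point of at least average predictive variance, then the variance vanishes everywhere and the predictive mean converges to the true dynamics.

The proof in \cite{miller} derives a rank-one variance update by block matrix inversion, turns it into a nonlinear recurrence, and compares the recurrence with a differential equation. For the mean, it quotes a calibration bound $|\mu_j-f|\le\beta_j\sigma_j$ from \cite{rothfuss}. To complete that step, one must also control the growth of $\beta_j$ and allow for a prior mean that is refitted to the data in every episode. Another standard route bounds sums of variances by the information gain \cite{srinivas,sukhija}. It extends to continuous domains, but requires log-determinant estimates and again relies on calibration for the mean.

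Our proof has two steps: 1) count how often a single point serves as the high-variance point of an episode, and 2) insert the resulting variance bound into an exact formula for the error of the mean.

Both steps build on familiar ideas. The precision form of the GP posterior is textbook material \cite{rw} and is used for correlated bandits in \cite{reverdy}. The fact that $c$ observations at a point leave at most $1/c$ times the noise variance there appears, for example, in \cite{shekhar}. The arguments closest to our first step are those of Frazier, Powell, and Dayanik \cite{frazier} and Zanette, Zhang, and Kochenderfer \cite{zanette}. They obtain qualitative convergence on finite sets from the observation that a frequently sampled point has small variance and so stops attracting samples. Our second step follows the classical analysis of least squares with adaptive inputs, in which the error is an inverse design matrix applied to a martingale \cite{laiwei}.

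Our contribution is to observe that a single count yields the whole theorem. Under the regularization schedule of \cite{miller}, the count shows that the posterior covariance after $j$ samples is $O(j^{-3})$. The accumulated noise enters the mean through $j^2$ times this covariance. It is therefore divided by $j$, just as in the law of large numbers.

Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:sampling} recalls the algorithm, and Subsection~\ref{sec:consistency} contains the entire proof. Section~\ref{sec:rates} compares rates and treats other kernels.

\section{Preliminaries \& Problem Statement}\label{sec:prelim}

\subsection{Problem Statement}

The unknown dynamics $f$ map a state-action pair $z=(x,u)\in\Z$ to the expected next state. Data arrive in episodes of length $N$. Episode $\tau\ge1$ supplies the observations
\begin{equation}
  y^j=f(z^j)+w^j,\qquad (\tau-1)N<j\le\tau N,
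\end{equation}
where $z^j$ may depend on the past. We require only that
\begin{equation}\label{eq:noise}
\begin{gathered}
  \mathbb{E}[w^j\mid z^1,w^1,\dots,z^{j-1},w^{j-1},z^j]=0,\\
  \sup\nolimits_j\mathbb{E}\|w^j\|^2<\infty.
\end{gathered}
\end{equation}
In \cite{miller}, the noise is independent and Gaussian, and one symbol denotes both its variance and the regularization parameter. Condition \eqref{eq:noise} holds whether the noise variance is fixed or decreases with the regularization.

The goal is to show that the learned model converges to $f$ as $\tau\to\infty$. All coordinates of $f$ are estimated by the same linear formula and share one predictive variance. We can therefore analyze one coordinate at a time, and we take $f$, $y^j$, and $w^j$ to be real-valued.

\subsection{Gaussian Processes}

As in \cite{miller}, the kernel is $k(z,z')=\exp(-\gamma\|z-z'\|^2)$ with $\gamma>0$, and the regularization parameter after $j$ observations is $j^{-2}$. For a prior mean $m$, the predictive mean and variance are
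\begin{align}
  \mu_j(z;m)&=m(z)+\boldsymbol{k}_z^\top(G_j+j^{-2}I)^{-1}(\boldsymbol{y}-\boldsymbol{m}),\label{eq:mean}\\
  \sigma_j^2(z)&=k(z,z)-\boldsymbol{k}_z^\top(G_j+j^{-2}I)^{-1}\boldsymbol{k}_z.\label{eq:var}
\end{align}
Here $G_j$ is the Gram matrix of $z^1,\dots,z^j$. The vectors $\boldsymbol{k}_z,\boldsymbol{y},\boldsymbol{m},\boldsymbol{w}\in\mathbb{R}^j$ have $i$th entries $k(z^i,z)$, $y^i$, $m(z^i)$, and $w^i$. We set $\sigma_0^2(z)=k(z,z)$.

We use two standard matrix facts. The Gram matrix of this kernel at distinct points is positive definite \cite[Ch.~6]{wendland}. Inversion reverses the semidefinite order: $0\prec A\preceq B$ implies $B^{-1}\preceq A^{-1}$ \cite[\S7.7]{horn}. Throughout, $\|\cdot\|$ is the Euclidean norm or its operator norm.

\section{Episodic Sampling with Side Information}\label{sec:sampling}

The method of \cite{miller} takes an imperfect model $p_0$ as its first prior mean. Each later episode takes the most recent learned model as its prior mean. At iteration $n\in\{1,\dots,N\}$ of episode $\tau$, with $j=(\tau-1)N+n$, the model is
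\begin{equation}\label{eq:episodic}
  \mu_{\tau,n}=\mu_j(\,\cdot\,;\mu_{\tau,0}),\qquad \sigma_{\tau,n}=\sigma_j,
\end{equation}
where $\mu_{1,0}=p_0$, $\mu_{\tau+1,0}=\mu_{\tau,N}$, and $\sigma_{\tau+1,0}=\sigma_{\tau N}$. Every update uses all $j$ observations, including those already absorbed into the prior mean.

Actions are planned to maximize the sum, along a predicted trajectory, of the acquisition function
\[
  |\mu_{\tau,n}-\mu_{\tau,0}|+\beta_{\tau,n}^{1/2}\sigma_{\tau,n}+s_\tau,
\]
where $\beta_{\tau,n}$ weights exploration and $s_\tau$ encodes further side information. The planner enters the analysis only through Assumption~\ref{as:witness} below.

\subsection{Consistency Guarantee}\label{sec:consistency}

We keep two of the four assumptions of \cite{miller}.

\begin{assum}\label{as:finite}
The set $\Z$ has $N_z<\infty$ elements.
\end{assum}

\begin{assum}\label{as:witness}
Every episode $\tau$ samples a pair $z_\tau^*$, called its \emph{witness}, such that
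\begin{equation}\label{eq:witness}
  \sum_{z\in\Z}\sigma_{j_\tau}^2(z)\le N_z\,\sigma_{j_\tau}^2(z_\tau^*)
\end{equation}
at some time $j_\tau$ with $(\tau-1)N\le j_\tau\le\tau N$.
\end{assum}

Assumption~\ref{as:witness} follows from \cite[Assumption~4]{miller}, whether the variance there is evaluated before or after the witness is observed. The remaining assumptions of \cite{miller} are that $s_\tau\equiv0$ and that $f$ has bounded norm in the reproducing kernel Hilbert space (RKHS) of $k$. We need neither.

Our only probabilistic tool is the following classical form of the strong law of large numbers.

\begin{lem}[Rajchman, see {\cite[Thm.~5.1.2]{chung}}]\label{lem:slln}
If $X_1,X_2,\dots$ are uncorrelated, have mean zero, and satisfy $\sup_i\mathbb{E}X_i^2<\infty$, then $j^{-1}\sum_{i\le j}X_i\to0$ almost surely.
\end{lem}

Next, we write the model in matrix form. Regard functions on $\Z$ as vectors in $\mathbb{R}^{N_z}$, and let $K\succ0$ be the Gram matrix of all of $\Z$. Let $S_j$ be the $j\times N_z$ matrix that evaluates a function at the samples, $(S_jg)_i=g(z^i)$. Then
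\[
  G_j=S_jKS_j^\top,\qquad S_j^\top S_j=\diag(c_j),
\]
where $c_j(z)$ counts the visits to $z$ among the first $j$ samples. Define
\begin{equation}\label{eq:Sigma}
  \Sigma_j=\bigl(K^{-1}+j^2\diag(c_j)\bigr)^{-1},
\end{equation}
and let $e_\tau=\mu_{\tau+1,0}-f$ be the error after $\tau$ episodes.

\begin{lem}\label{lem:precision}
The diagonal entries of $\Sigma_j$ are the variances $\sigma_j^2(z)$. They are nonincreasing in $j$ and satisfy
\begin{equation}\label{eq:count}
  j^2c_j(z)\,\sigma_j^2(z)\le1.
\end{equation}
Moreover, for $\tau\ge1$ and $j=\tau N$,
\begin{equation}\label{eq:error}
  e_\tau=\Sigma_j\bigl(K^{-1}e_{\tau-1}+j^2S_j^\top\boldsymbol{w}\bigr).
\end{equation}
\end{lem}

\begin{proof}
We have $\Sigma_0=K$. For $j\ge1$, write $S=S_j$ and $H=KS^\top(G_j+j^{-2}I)^{-1}$. Expanding both sides shows that $\Sigma_j^{-1}KS^\top=j^2S^\top(G_j+j^{-2}I)$. Hence
\begin{equation}\label{eq:gain}
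  H=j^2\Sigma_jS^\top,\quad\text{and so}\quad I-HS=\Sigma_jK^{-1}.
\end{equation}
By \eqref{eq:var}, the variances form the diagonal of $(I-HS)K=\Sigma_j$. For $j=\tau N$, \eqref{eq:mean} and \eqref{eq:episodic} give $e_\tau=(I-HS)e_{\tau-1}+H\boldsymbol{w}$, which is \eqref{eq:error}.

Since $j^2c_j(z)$ is nondecreasing in $j$, we have $\Sigma_{j+1}\preceq\Sigma_j$. Since $K^{-1}\succeq bI$ for some $b>0$, we have $\Sigma_j\preceq\diag(b+j^2c_j)^{-1}$, which gives \eqref{eq:count}.
\end{proof}

We can now prove \cite[Theorem~1]{miller}, with a sharper rate.

\begin{thm}\label{thm:main}
Under Assumptions~\ref{as:finite} and~\ref{as:witness}, for all integers $r\ge1$ and $\tau>rN_z$,
\begin{equation}\label{eq:rate}
  \max_{z\in\Z}\sigma_{\tau+1,0}^2(z)\le\tr\Sigma_{\tau N}\le\frac{N_z}{N^2r^3}.
\end{equation}
In particular, $\max_z\sigma_{\tau,0}^2(z)\to0$ as $\tau\to\infty$. Furthermore, for every $f$ and $p_0$, we have $\max_z|\mu_{\tau,0}(z)-f(z)|\to0$ almost surely.
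\end{thm}

\begin{proof}
\emph{Variance.} By the pigeonhole principle, some pair $z^*$ is the witness of at least $r+1$ of the first $\tau$ episodes. Let $j\le\tau N$ be the time that Assumption~\ref{as:witness} provides for the last of these. The earlier ones are complete by time $j$, so $j\ge rN$ and $c_j(z^*)\ge r$. Monotonicity, \eqref{eq:witness}, and \eqref{eq:count} give
\[
  \tr\Sigma_{\tau N}\le\tr\Sigma_j\le N_z\,\sigma_j^2(z^*)\le\frac{N_z}{(rN)^2\,r}.
\]
This proves \eqref{eq:rate}.

\emph{Mean.} Now let $\tau>N_z$ and $j=\tau N$. Taking $r=\lfloor(\tau-1)/N_z\rfloor\ge\tau/(2N_z)$ in \eqref{eq:rate} gives $\|\Sigma_j\|\le\tr\Sigma_j\le Cj^{-3}$, where $C=8NN_z^4$. By \eqref{eq:error},
\begin{equation}\label{eq:contract}
  \|e_\tau\|\le\frac{C\|K^{-1}\|}{j^3}\,\|e_{\tau-1}\|+\frac{C}{j}\,\|S_j^\top\boldsymbol{w}\|.
\end{equation}
The entry of $S_j^\top\boldsymbol{w}$ at $z$ is $\sum_{i\le j}w^i\,\mathbf{1}\{z^i=z\}$. By \eqref{eq:noise}, its summands are martingale differences with bounded second moments, so they are centered and uncorrelated. By Lemma~\ref{lem:slln}, the last term of \eqref{eq:contract} tends to zero almost surely. On that event, for each $\epsilon>0$ we have $\|e_\tau\|\le\frac12\|e_{\tau-1}\|+\epsilon$ for all large $\tau$. Thus $\limsup_\tau\|e_\tau\|\le2\epsilon$, and $e_\tau\to0$.
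\end{proof}

The proof never measures how much an individual observation reduces the variance. It applies \eqref{eq:witness} at one well-chosen time, when the witness is already a frequently visited point. This is why no variance recurrence has to be solved.

\section{Rates \& Extensions}\label{sec:rates}

The proof of Theorem~\ref{thm:main} is complete. We now check that the shorter argument retains the quantitative content and the scope of the original.

\subsection{Comparison of Rates}

The exponent in \eqref{eq:rate} is optimal. Since $c_j(z)\le j$, \eqref{eq:Sigma} gives $\sigma_j^2(z)\ge(\|K^{-1}\|+j^3)^{-1}$ under every sampling rule. Hence $\max_z\sigma_{\tau,0}^2(z)=\Theta(\tau^{-3})$ under our assumptions.

Let $0<\epsilon\le1$. By \eqref{eq:rate}, $\max_z\sigma_{\tau,0}^2(z)\le\epsilon$ as soon as
\begin{equation}\label{eq:threshold}
  \tau\ge rN_z+2,\qquad r=\Bigl\lceil\bigl(N_z/(N^2\epsilon)\bigr)^{1/3}\Bigr\rceil.
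\end{equation}
The threshold reported in the proof of \cite[Theorem~1]{miller} is
\[
  t(\epsilon)=\frac{N_z(N_z-\epsilon)}{N^2\epsilon}+N_z\log\frac{N_z}{\epsilon}.
\]
For every $N_z$, the order improves from $\epsilon^{-1}$ to $\epsilon^{-1/3}$. For $N_z\ge5$, the threshold \eqref{eq:threshold} is never larger than $t(\epsilon)$, because
\begin{align*}
  t(\epsilon)&\ge(N_z-1)(r-1)^3+N_z\log N_z\\
  &\ge\bigl(N_z(r-1)-1\bigr)+(N_z+3)=rN_z+2.
\end{align*}
For example, with $N_z=8000$, $N=10$, and $\epsilon=0.01$, \eqref{eq:threshold} gives $160{,}002$ episodes, while $t(\epsilon)\approx6.4\times10^7$.

\subsection{Other Kernels}

We used the form of the kernel only to ensure that $K\succ0$. Suppose $K$ is merely positive semidefinite, and define $\Sigma_j=(I-HS)K$, with $H$ and $S$ as in the proof of Lemma~\ref{lem:precision}. Both $H$ and $\Sigma_j$ are continuous in $K$. Replacing $K$ by $K+\eta I$ and letting $\eta\downarrow0$ therefore preserves monotonicity, \eqref{eq:count}, and the identity $H=j^2\Sigma_jS^\top$. So \eqref{eq:rate} holds for every kernel, with the same proof.

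For the mean, suppose in addition that $f-p_0$ lies in the RKHS, which is the range of $K$. Every $e_\tau$ then lies in this range, because $H$ maps into it. Hence $(I-HS)e_{\tau-1}=\Sigma_jK^{+}e_{\tau-1}$, where $K^{+}$ is the pseudoinverse. The proof of consistency now applies with $K^{+}$ in place of $K^{-1}$.

\section{Conclusion}

We have proved the consistency theorem of \cite{miller} from one matrix identity, the pigeonhole principle, and the strong law of large numbers. The proof gives the sharp order of the predictive variance. It also gives almost sure convergence of the mean with the episode-dependent prior, even when the noise level stays fixed while the regularization vanishes.

\end{document}
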